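\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Indeterminacy of open-loop equilibria in time-inconsistent stochastic control under small rotations of the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider time-inconsistent control of the drift of a uniformly elliptic jump-diffusion in $\R^n$. The data are smooth and bounded, the control set is compact, and the minimizer of the Hamiltonian is unique, Lipschitz and able to select every action. Each smooth square root $\sigma$ of the diffusion matrix gives the same controlled generator and exactly one open-loop equilibrium. We show that this equilibrium is a Lipschitz function of $\sigma$ on bounded sets of the H\"older space $C^\alpha$ when $\alpha>1/2$. At $\alpha=1/2$ and for $n\ge3$ we prove a dichotomy. Either all square roots give the same equilibrium, or there is a nonempty open set of times and states on which \emph{every} feedback strategy is an $L^1_{\rm loc}$ limit of equilibria. These equilibria are produced by rotations of the Brownian motion that are arbitrarily close to the identity in $C^{1/2}$. For a mean-variance problem and for a problem with hyperbolic discounting, each under an explicit nondegeneracy condition on the costs, the second case holds at all times and states. Every number strictly between the best and the worst feedback cost is then an equilibrium cost.
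\end{abstract}

\textbf{Key words}: Time-inconsistency, stochastic control, open-loop equilibrium, parabolic integro-partial differential equations, indeterminacy, mean-variance problem.

\section{Introduction}

A control problem is time-inconsistent when a plan that is optimal today stops being optimal later. The two standard causes are a discount function that is not exponential, and a cost that is nonlinear in a conditional expectation, as in the mean-variance criterion. Following Strotz \cite{Strotz}, one regards the controllers at different dates as the players of a game and looks for an equilibrium. In continuous time two definitions are in wide use.

In a \emph{closed-loop} equilibrium, later players apply their feedback rule to the state produced by a deviation; see Ekeland and Lazrak \cite{EL}, Yong \cite{Yong} and Bj\"ork et al.\ \cite{BKM}. Such equilibria are described by equations of HJB type, which involve the dynamics only through the controlled generator. L\"u et al.\ \cite{LMW} recently proved global well-posedness of these equations for uniformly elliptic diffusions and costs that depend on the initial time.

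In an \emph{open-loop} equilibrium, introduced by Hu et al.\ \cite{HJZ1,HJZ2}, later players keep their control process unchanged after a deviation. One attraction of this notion is that uniqueness can be proved among all adapted controls, as was done in \cite{HJZ2} for linear-quadratic models with a scalar state. Nonlinear problems lead to flows of forward-backward SDEs \cite{DH}, whose small-time solvability was studied by Hamaguchi \cite{Ham}. Alia \cite{Alia} proposed an approach closer to dynamic programming. It uses integro-partial differential equations (IPDEs) for functions $\theta(s,x,z)$ of two copies of the state, the deviating one and the equilibrium one. He proved a verification theorem and left existence and uniqueness open.

Behind the uniqueness question lies a more basic one: does a time-inconsistent control problem determine its open-loop equilibrium? Alia's equations give a reason for doubt. They contain the term
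\begin{equation}\label{mixed}
\tr\big[\sigma(s,x)^\top\theta_{xz}\,\sigma(s,z)\big],
\end{equation}
which is not a function of the diffusion matrix $a=\sigma\sigma^\top$. Replacing $\sigma$ by $\sigma O$, where $O(s,x)$ is an orthogonal matrix, changes \eqref{mixed}. It does not change the law of the state or the cost of any feedback strategy, so it cannot be detected by observing the state and the control.

In this paper we determine how much the equilibrium can change. The control acts on the drift only, the noise is uniformly elliptic, and the data satisfy the regularity assumptions (H1)--(H3) of Section~\ref{s3}. Each smooth square root $\sigma$ then has exactly one open-loop equilibrium, given by a strategy $\varphi^\sigma$. We prove the following.
\begin{itemize}
\item For $\alpha>1/2$, the map $\sigma\mapsto\varphi^\sigma$ is Lipschitz on bounded sets of $C^\alpha$ (Theorem~\ref{thm:wp}).
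\item If certain adjoint fields are gradients, $\varphi^\sigma$ does not depend on $\sigma$. If they are not and $n\ge3$, then on a nonempty open set of times and states every strategy is a limit of equilibria $\varphi^{\sigma O}$, with $O$ arbitrarily close to the identity in $C^{1/2}$ (Theorem~\ref{thm:main}). Thus the exponent $1/2$ is sharp.
\item In mean-variance and general discounting problems with $n\ge3$ and nondegenerate costs, this happens at all times and states (Theorems~\ref{thm:mv} and~\ref{thm:disc}). The equilibrium costs then fill the open interval between the best and the worst feedback cost (Corollary~\ref{cor:cost}).
\end{itemize}
For example, take $dX=u\,ds+O(s,X)\,dW$ in $\R^3$, with hyperbolic discounting and the costs of Theorem~\ref{thm:disc}. For every $O$ the state is a standard Brownian motion with drift $u$, and the equilibrium is unique. Yet any prescribed behaviour is approximately the equilibrium for some $O$ close to the identity.

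The proof has four steps.
\begin{enumerate}
\item Restricting the gradient of Alia's functions to the diagonal gives a system in which $\sigma$ enters, apart from $a$, only through a skew-symmetric tensor $\Gamma^\sigma$. This tensor multiplies the curl of the unknown.
\item When $n\ge3$, every bounded skew-symmetric tensor $\Gamma$ can be imitated by rotations that are small in $C^{1/2}$. We may therefore use $\Gamma$ as a control for the system.
\item Large nilpotent controls on short time intervals, and their commutators, allow us to measure the curl in one place and to add that multiple of an arbitrary vector field in another.
\item One control must serve a continuum of players. We store their curl far from the origin and use it repeatedly to correct the action of the current player.
\end{enumerate}

Several ingredients have precedents. Elworthy, Le Jan and Li \cite{ELL} showed that the semigroup induced by an SDE on differential forms depends on the Le Jan--Watanabe connection, which $\Gamma^\sigma$ encodes. They also showed that every metric connection arises if enough Brownian motions are allowed. Step 2 is an approximate version with $n$ Brownian motions. It uses the familiar fact that small, rapidly oscillating loops can enclose a fixed area \cite{FH}, while stability above $1/2$ rests on Young's inequality \cite{Young}. Generating new directions by large controls on short intervals is a standard idea of geometric control; see Agrachev and Sarychev \cite{AS}. Existence and uniqueness for a fixed $\sigma$ follow the Four Step Scheme \cite{MPY} and the Lebesgue point argument of \cite{HJZ2}.

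To our knowledge, the dependence of open-loop equilibria on the square root has not been studied before. Bayraktar et al.\ \cite{BWZ} study stability in time-inconsistent stopping under perturbations that change the transition law or the reward. Boldrin and Montrucchio \cite{BM} obtain arbitrary smooth optimal policies in growth models by varying the preferences. Here both the preferences and the controlled generator stay fixed.

Section~\ref{s2} collects notation and parabolic estimates, and Section~\ref{s3} states the problem. Section~\ref{s4} derives the reduced system and proves uniqueness and stability. Section~\ref{s5} contains the main theorem, and Section~\ref{s6} the two applications.

\section{Preliminaries}\label{s2}

\subsection{Notations}

Fix $T>0$. Let $W$ be an $n$-dimensional Brownian motion and $N$ an independent Poisson measure on $[0,T]\times E$ with intensity $ds\,\vartheta(de)$, where $\vartheta$ is finite. We write $\tilde N$ for the compensated measure, $(\mathcal F_t)$ for the augmented filtration of $(W,N)$, and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. We also use the following notation.
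\begin{itemize}
\item $C_b^\infty$ denotes smooth functions that are bounded together with all their derivatives.
\item $\|\cdot\|_\alpha$ is the H\"older norm of order $\alpha\ge0$ on $\R^n$, so that $\|\cdot\|_0$ is the supremum norm. For a function of $(s,x)$, $\|h\|_\alpha=\sup_s\|h(s,\cdot)\|_\alpha$.
\item $\|h\|_*=\sup_xe^{-|x|}|h(x)|$, and $B_R$ is the closed ball of radius $R$ about $0$.
\item For a vector field $p$, $(Dp)_{ij}=\partial_jp_i$ and $\curl p=Dp-(Dp)^\top$. Thus $\curl_{ij}p=\partial_jp_i-\partial_ip_j$.
\item $\be_1,\dots,\be_n$ is the standard basis, $v\wedge w=vw^\top-wv^\top$, and $\mathfrak{so}(n)$ is the space of skew-symmetric matrices.
\end{itemize}
A \emph{curl functional} is a map
\[
\ell(p)=\sum_{i<j}\int\chi_{ij}\,\curl_{ij}p\,dx,\qquad\chi_{ij}\in C_c^\infty(\R^n).
\]
Its support is the union of the supports of the $\chi_{ij}$. It vanishes on gradients, and integration by parts extends it to a bounded functional on $C_b(\R^n;\R^n)$. We write $\gamma\otimes\ell$ for the operator $p\mapsto\ell(p)\gamma$.

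\subsection{Linear parabolic equations}

Let $a\in C_b^\infty([0,T]\times\R^n;\R^{n\times n})$ be symmetric and uniformly positive definite. Let $S_{s,r}$, $s\le r$, be the transition operators of $\frac12\tr(aD^2)$. For bounded Borel $k$, we understand $\partial_sv+\frac12\tr(aD^2v)+k=0$ in the sense of Duhamel's formula
\[
v(s)=S_{s,r}v(r)+\int_s^rS_{s,\tau}k(\tau)\,d\tau .
\]
Equivalently, $v$ is a bounded continuous solution in $W^{1,2}_{q,\rm loc}$ for all $q<\infty$. If $v(T)\in C_b^\infty$, $k$ is continuous and $\|k\|_{1/2}<\infty$, then $v$ is a classical solution.

We use Gronwall's lemma in the following form \cite[Lemma 7.1.1]{Henry}. If $0\le\nu<1$, the functions $y,y_0\ge0$ are integrable, and $y(s)\le y_0(s)+C\int_s^T(r-s)^{-\nu}y(r)\,dr$, then $y(s)\le y_0(s)+C'\int_s^T(r-s)^{-\nu}y_0(r)\,dr$.

\begin{lemma}\label{lem:heat}
Put $\tau=r-s$. Then
\begin{align}
\|S_{s,r}h\|_\beta&\le C\tau^{-(\beta-\alpha)/2}\|h\|_\alpha,&&0\le\alpha\le\beta\le2,\label{h1}\\
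\|S_{s,r}h-h\|_0&\le C\tau^{\alpha/2}\|h\|_\alpha,&&0\le\alpha\le1,\label{h2}\\
\|S_{s,r}h\|_*+\tau^{1/2}\|DS_{s,r}h\|_*&\le C\|h\|_*,\label{h3}\\
\|S_{s,r}(h\,\partial_kA)\|_{3/2}&\le C\tau^{-(5-2\alpha)/4}\|A\|_\alpha\|h\|_{1/2},&&\tfrac12<\alpha<1,\ A\in C_b^\infty.\label{h4}
\end{align}
The constants in \eqref{h1}--\eqref{h2} are unchanged if $a(s,x)$ is replaced by $a(s,x+V(s))$ with $V$ continuous.
\end{lemma}

\begin{proof}
For integer exponents, \eqref{h1} follows by differentiating the flow of $dX=a^{1/2}dW$ and using the Bismut--Elworthy--Li formula \cite{ElLi}. The other cases follow by interpolation. The bound $\E|X(r)-X(s)|^2\le C\tau$ gives \eqref{h2}. These arguments use only the ellipticity and the spatial bounds of $a$, which proves the last assertion.

The density $\rho(x,y)$ of $S_{s,r}$ satisfies \cite[Chapter 9]{Fr}
\[
\rho+\tau^{1/2}(|\nabla_x\rho|+|\nabla_y\rho|)\le C\tau^{-n/2}e^{-|x-y|^2/(C\tau)},
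\]
which gives \eqref{h3}. For \eqref{h4}, fix $x$, put $w=\rho(x,\cdot)h$, and divide $\R^n$ into cubes $P$ of side $\delta=\tau^{1/2}$. On $P$,
\[
\sup|w|+\delta^{1/2}[w]_{1/2}\le C\delta^{-n}e^{-\operatorname{dist}(x,P)^2/(C\tau)}\|h\|_{1/2}.
\]
Since $\alpha+\frac12>1$, Young's inequality \cite{Young} bounds $|\int w\,dA|$ along a segment of length $\delta$ by $C\delta^\alpha\|A\|_\alpha(\sup|w|+\delta^{1/2}[w]_{1/2})$. Apply this to the segments of $P$ parallel to $\be_k$, integrate in the other variables and sum over $P$. We get $\|S_{s,r}(h\,\partial_kA)\|_0\le C\delta^{\alpha-1}\|A\|_\alpha\|h\|_{1/2}$. Now factor $S_{s,r}$ at the midpoint of $[s,r]$ and use \eqref{h1}.
\end{proof}

\section{Formulation of the problem}\label{s3}

Let $U\subset\R^d$ be compact. An admissible control is a predictable $U$-valued process. The state equation is
\begin{equation}\label{state}
dX(s)=\mu(s,X(s),u(s))\,ds+\sigma(s,X(s))\,dW(s)+\int_Ec(s,X(s-),e)\,\tilde N(ds,de).
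\end{equation}
When $X(t)=y$, the cost is that of \cite{Alia}:
\begin{equation}\label{cost}
\mathbf J(t,y;u)=\E_t\Big[\int_t^Tf(t,s,X(s),u(s))\,ds+F(t,X(T))\Big]+G\big(t,y,\E_t[\Psi(X(T))]\big).
\end{equation}
Here $\Psi$ takes values in $\R^m$, the last variable of $G$ is called $\bar x$, and $f$ is defined for all $t,s\in[0,T]$. We fix the diffusion matrix $a$ and let $\sigma$ range over
\[
\Sigma=\{\sigma\in C_b^\infty([0,T]\times\R^n;\R^{n\times n}):\ \sigma\sigma^\top=a\}.
\]
The following assumptions are in force throughout.
\begin{enumerate}
\item[\textbf{(H1)}] The maps $\mu$, $a$ and $c(\cdot,\cdot,e)$ are restrictions of $C_b^\infty$ functions, with bounds uniform in $e$. The map $c$ is Borel, and $a$ is symmetric and uniformly positive definite.
\item[\textbf{(H2)}] The maps $f$, $F$, $G$ and $\Psi$ are restrictions of $C_b^\infty$ functions.
\item[\textbf{(H3)}] The function $H(s,z,u,y)=\langle\mu(s,z,u),y\rangle+f(s,s,z,u)$ has a unique minimizer $u=\psi(s,z,y)$ in $U$. The map $\psi(s,z,\cdot):\R^n\to U$ is onto, and
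\[
|\psi(s,z,y)-\psi(s,z',y')|\le C\big(|y-y'|+(1+|y|)|z-z'|\big).
\]
\end{enumerate}

\begin{remark}
Since $U$ and $\Psi$ are bounded, (H2) does not restrict growth in $u$ or $\bar x$. Uniqueness of the minimizer makes $\psi$ continuous. Assumption (H3) holds if $U$ is convex, $f(s,s,z,\cdot)$ is uniformly strongly convex, and $\mu=\mu_0(s,x)+\mu_1(s,x)u$ with $\mu_1$ injective.
\end{remark}

Let $\hat u$ be admissible and let $\hat X$ be its state, started from $x_0$ at time $0$. Given $t<T$ and an $\mathcal F_t$-measurable $v$ with values in $U$, let $u^\varepsilon$ equal $v$ on $(t,t+\varepsilon]$ and $\hat u$ elsewhere.

\begin{definition}[Open-loop equilibrium \cite{HJZ1,Alia}]
The control $\hat u$ is an open-loop equilibrium if, for all such $t,v$ and every sequence $\varepsilon_j\downarrow0$,
\[
\liminf_{j\to\infty}\frac1{\varepsilon_j}\big\{\mathbf J(t,\hat X(t);u^{\varepsilon_j})-\mathbf J(t,\hat X(t);\hat u)\big\}\ge0\quad\text{a.s.}
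\]
\end{definition}

A \emph{strategy} is a Borel map $\varphi:[0,T]\times\R^n\to U$. Let $\mathcal S$ be the set of continuous strategies that are Lipschitz in the state, uniformly in time. Each $\varphi\in\mathcal S$ generates the control $u(s)=\varphi(s,X(s-))$. The controlled generator
\[
\mathcal A^uh=\tfrac12\tr(aD^2h)+\langle\mu(s,z,u),\nabla h\rangle+\int_E\{h(z+c)-h(z)-\langle c,\nabla h\rangle\}\,\vartheta(de)
\]
does not depend on $\sigma\in\Sigma$. Neither does the law of the state under $\varphi\in\mathcal S$. Indeed, two square roots differ by an orthogonal factor $O$, and $\int O\,dW$ is a Brownian motion in the same filtration.

For $\sigma_0\in\Sigma$ and $\varepsilon>0$, the small rotations of $\sigma_0$ form the set
\[
\Sigma(\sigma_0,\varepsilon)=\big\{\sigma_0e^A:\ A\in C_c^\infty((0,T)\times\R^n;\mathfrak{so}(n)),\ \|A\|_{1/2}<\varepsilon\big\}\subset\Sigma .
\]

\section{PDEs, uniqueness and stability}\label{s4}

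We begin with a heuristic derivation. Let $\mathcal B\subset\R^m$ be a compact convex set containing the values of $G_{\bar x}$. To first order, a player who acts at time $t$ has the terminal cost
\[
F^\xi=F(t,\cdot)+\langle b,\Psi\rangle,\qquad\xi=(t,b)\in[0,T]\times\mathcal B,
\]
where $b$ is the current value of $G_{\bar x}$. Let $\theta^\xi(s,x,z)$ be the corresponding solution of the IPDEs of \cite[Section 4]{Alia}. As in \cite[Section 5]{Alia}, differentiate in $x$ and set $p^\xi(s,z)=\theta_x^\xi(s,z,z)$. The derivatives of $\sigma$ contribute $\sum_{i,j}(\partial_k\sigma\,\sigma^\top)_{ij}\partial_jp_i^\xi$ to the equation for $p_k^\xi$, and
\begin{equation}\label{split}
\partial_k\sigma\,\sigma^\top=\tfrac12\partial_ka+\Gamma_k^\sigma,\qquad\Gamma_k^\sigma:=\tfrac12(\partial_k\sigma\,\sigma^\top-\sigma\,\partial_k\sigma^\top).
\end{equation}

This suggests the following definitions. A \emph{twist} is a bounded Borel map $\Gamma=(\Gamma_1,\dots,\Gamma_n):[0,T]\times\R^n\to\mathfrak{so}(n)^n$. For a vector field $p$, put
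\begin{align*}
(\Gamma\cdot Dp)_k&=\sum_{i,j}(\Gamma_k)_{ij}\partial_jp_i=\sum_{i<j}(\Gamma_k)_{ij}\curl_{ij}p,\\
(\mathcal L^up)_k&=\mathcal A^up_k+\tfrac12\sum_{i,j}\partial_ka_{ij}\,\partial_jp_i+\langle\partial_k\mu(s,z,u),p\rangle+\int_E\langle\partial_kc,p(z+c)-p(z)\rangle\,\vartheta(de).
\end{align*}
For fixed $u$ we have $\mathcal L^u\nabla h=\nabla\mathcal A^uh$. We write $\mathcal A^\varphi$ and $\mathcal L^\varphi$ when $u=\varphi(s,z)$ is substituted in the coefficients; the strategy is not differentiated. The \emph{reduced system} is
\begin{align}
&\partial_sp^\xi+\mathcal L^\varphi p^\xi+\Gamma\cdot Dp^\xi+f_x(t,s,z,\varphi)=0,\qquad p^\xi(T)=\nabla F^\xi,\label{R1}\\
&\partial_sg+\mathcal A^\varphi g=0,\qquad g(T)=\Psi,\label{R2}\\
&\varphi(s,z)=\psi\big(s,z,p^{\xi(s,z)}(s,z)\big),\qquad\xi(s,z):=\big(s,G_{\bar x}(s,z,g(s,z))\big).\label{R3}
\end{align}
It is posed for all $s\in[0,T]$ and all $\xi=(t,b)\in[0,T]\times\mathcal B$. From now on we work with this system directly. We first treat its linear part.

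\begin{lemma}\label{lem:lin}
Let $\Gamma$ be a twist and $\varphi$ a strategy. Let $\|\cdot\|$ denote either $\|\cdot\|_0$ or $\|\cdot\|_*$.
\begin{enumerate}
\item[(i)] Equations \eqref{R1}--\eqref{R2} have unique solutions that are bounded in $C^1$, and
\begin{equation}\label{apriori}
\|p^\xi\|_{3/2}\le C,\qquad\|p^\xi-p^{\xi'}\|_{3/2}\le C|\xi-\xi'|,\qquad\|p^\xi(s)-p^\xi(r)\|_0\le C|s-r|^{1/2}.
\end{equation}
Here $C$ depends on $\|\Gamma\|_0$ but not on $\varphi$. The function $g$ satisfies the first and third bounds with a constant independent of both.
\item[(ii)] If $(\tilde p,\tilde g)$ corresponds to the same twist and to a strategy $\tilde\varphi$, then
\begin{equation}\label{diff}
\sup_\xi\|p^\xi(s)-\tilde p^\xi(s)\|+\|g(s)-\tilde g(s)\|\le C\int_s^T(r-s)^{-1/2}\|\varphi(r)-\tilde\varphi(r)\|\,dr .
\end{equation}
\item[(iii)] The solution operators $\cE_{s,r}:p(r)\mapsto p(s)$ of $\partial_sp+\mathcal L^\varphi p=0$ satisfy
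\begin{equation}\label{free}
\|\cE_{s,r}h\|\le C_0\|h\|,\qquad\|\cE_{s,r}h-h\|_0\le C_0(r-s)^{1/4}\|h\|_{1/2},
\end{equation}
with $C_0$ independent of $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apart from $\frac12\tr(aD^2p)$, all terms of $\mathcal L^\varphi p+\Gamma\cdot Dp$ have norm at most $C(\|p\|+\|Dp\|)$. For the weighted norm this uses the boundedness of $c$. Picard iteration in Duhamel's formula, \eqref{h1} and Gronwall's lemma give existence, uniqueness and the first two bounds in \eqref{apriori}. The third follows from \eqref{h2}. The argument for $g$ is the same.

In (ii), the differences solve the same linear equations with zero terminal values and with sources bounded pointwise by $C|\varphi-\tilde\varphi|$. Apply \eqref{h1} or \eqref{h3}, and then Gronwall's lemma.

In (iii), the same reasoning gives $\|\cE_{s,r}h\|+\|D\cE_{s,r}h\|\le C(r-s)^{-1/2}\|h\|$. Inserting this in Duhamel's formula yields $\|\cE_{s,r}h-S_{s,r}h\|\le C(r-s)^{1/2}\|h\|$, and \eqref{free} follows from Lemma~\ref{lem:heat}.
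\end{proof}

\begin{proposition}\label{prop:sys}
\begin{enumerate}
\item[(i)] For every twist $\Gamma$, the system \eqref{R1}--\eqref{R3} has a unique solution $(p,g,\varphi^\Gamma)$, and $\varphi^\Gamma\in\mathcal S$. The solution on $[s,T]$ depends only on the restriction of $\Gamma$ to $[s,T]$. It is classical if $\Gamma\in C_b^\infty$.
\item[(ii)] If a bounded sequence of twists $\Gamma^j$ converges to $\Gamma$ weakly-$*$ in $L^\infty$, then $\varphi^{\Gamma^j}\to\varphi^\Gamma$ locally uniformly.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Given a strategy $\varphi$, solve \eqref{R1}--\eqref{R2} and let $\mathcal T\varphi$ be the right-hand side of the first formula in \eqref{R3}. By (H3), pointwise,
\begin{equation}\label{lipT}
|\mathcal T\varphi-\mathcal T\tilde\varphi|\le C\Big(\sup_\xi|p^\xi-\tilde p^\xi|+|g-\tilde g|\Big).
\end{equation}
The constant depends only on the data and on the Lipschitz constant of $\xi\mapsto\tilde p^\xi$. By \eqref{diff}, some iterate of $\mathcal T$ is a contraction for the supremum norm. The same holds on each interval $[s,T]$. The fixed point lies in $\mathcal S$ by \eqref{apriori}. By interpolation in \eqref{apriori}, $Dp$ and $Dg$ are H\"older continuous in all variables. So for $\Gamma\in C_b^\infty$ the lower order terms are continuous and bounded in $C^{1/2}$, and the solution is classical.

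(ii) The bounds above are uniform in $j$. Hence every subsequence has a further subsequence along which $(p,Dp,g,Dg,\varphi)$ converges boundedly and locally uniformly in $(\xi,s,z)$. Since $S_{s,r}$ has a density, the twist term in Duhamel's formula pairs $\Gamma^j$ with a sequence that converges in $L^1([s,T]\times\R^n)$. The other terms converge by dominated convergence. The limit solves the system for $\Gamma$, and uniqueness completes the proof.
\end{proof}

We abbreviate $\varphi^{\Gamma^\sigma}$ to $\varphi^\sigma$.

\begin{theorem}\label{thm:wp}
Let (H1)--(H3) hold and let $n\ge1$.
\begin{enumerate}
\item[(i)] For every $\sigma\in\Sigma$ and $x_0\in\R^n$, the control generated by $\varphi^\sigma$ is an open-loop equilibrium. Up to $ds\otimes d\mathbb P$-null sets, it is the only one among all admissible controls.
\item[(ii)] For every $\alpha\in(\frac12,1)$ and $K>0$ there is a constant $C$ such that
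\[
\|\varphi^\sigma-\varphi^{\tilde\sigma}\|_0\le C\|\sigma-\tilde\sigma\|_\alpha
\]
for all $\sigma,\tilde\sigma\in\Sigma$ with $\|\sigma\|_\alpha,\|\tilde\sigma\|_\alpha\le K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\hat u$ be any admissible control, with state $\hat X$. Put
\[
M(s)=\E_s[\Psi(\hat X(T))],\qquad\hat\xi(s)=\big(s,G_{\bar x}(s,\hat X(s),M(s))\big).
\]
For $\xi=(t,b)$, let $(Y^\xi,Z^\xi,R^\xi)$ solve the adjoint equation on $[0,T]$,
\begin{equation}\label{bsde}
\begin{split}
dY_k={}&-\Big\{\langle\partial_k\mu,Y\rangle+\tr(\partial_k\sigma^\top Z)+\int_E\langle\partial_kc,R\rangle\,\vartheta(de)+\partial_kf(t,\cdot)\Big\}ds\\
&+(Z\,dW)_k+\int_ER_k\,\tilde N(ds,de),\qquad Y(T)=\nabla F^\xi(\hat X(T)),
\end{split}
\end{equation}
with coefficients evaluated along $(s,\hat X,\hat u)$. The conditional $L^2$ estimate for linear BSDEs shows that $Y^\xi$ and $\E_s\int_s^T(|Z^\xi|^2+\int_E|R^\xi|^2d\vartheta)\,dr$ are bounded. It also gives $|Y^\xi-Y^{\xi'}|\le C|\xi-\xi'|$. We take a version that is Lipschitz in $\xi$ and c\`adl\`ag in $s$, and set
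\[
\hat Y(s)=Y^{\hat\xi(s)}(s),\qquad\Delta(s,v)=H(s,\hat X(s),v,\hat Y(s))-H(s,\hat X(s),\hat u(s),\hat Y(s)).
\]

Let $X^\varepsilon$ be the state of $u^\varepsilon$. Only the drift is perturbed, so $\E_t\sup_s|X^\varepsilon-\hat X|^4\le C\varepsilon^4$. Apply It\^o's formula to $\langle Y^\xi,X^\varepsilon-\hat X\rangle$ on $[t,T]$, and expand the coefficients and $G$ to first order. Since $Y^{(t,b)}$ is affine in $b$, we may substitute $\xi=\hat\xi(t)$. This gives
\begin{align*}
&\mathbf J(t,\hat X(t);u^\varepsilon)-\mathbf J(t,\hat X(t);\hat u)\\
&\quad=\E_t\int_t^{t+\varepsilon}\Big[\langle\mu(s,\hat X(s),u),Y^{\hat\xi(t)}(s)\rangle+f(t,s,\hat X(s),u)\Big]_{u=\hat u(s)}^{u=v}ds+O(\varepsilon^2)\\
&\quad=\E_t\int_t^{t+\varepsilon}\Delta(s,v)\,ds+o(\varepsilon).
\end{align*}
The last step holds a.s.\ along any sequence, because $\hat\xi$ is bounded and right-continuous.

We claim that $\hat u$ is an equilibrium if and only if
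\begin{equation}\label{mp}
\hat u(s)=\psi(s,\hat X(s),\hat Y(s))\qquad ds\otimes d\mathbb P\text{-a.e.}
\end{equation}
Sufficiency is clear. For necessity, fix $v\in U$. Almost every $t$ is a Lebesgue point of $s\mapsto\Delta(s,v)\in L^1(\Omega)$. At such a point, $\varepsilon^{-1}\E_t\int_t^{t+\varepsilon}\Delta(s,v)\,ds$ tends to $\Delta(t,v)$ in $L^1$, hence a.s.\ along a sequence. Therefore $\Delta(t,v)\ge0$ a.s. Letting $v$ range over a countable dense set proves \eqref{mp}.

Now let $(p,g,\varphi^\sigma)$ solve the reduced system, and put $\delta(s)=|\hat u(s)-\varphi^\sigma(s,\hat X(s))|$. By It\^o's formula and \eqref{split}, the process $p^\xi(s,\hat X(s))$ satisfies \eqref{bsde}, with $Z=Dp^\xi\sigma$ and $R=p^\xi(\hat X_-+c)-p^\xi(\hat X_-)$, up to a drift bounded by $C\delta$. Likewise $g(s,\hat X(s))$ is a martingale up to such a drift. Hence
\[
\sup_\xi|Y^\xi(s)-p^\xi(s,\hat X(s))|^2+|M(s)-g(s,\hat X(s))|^2\le C\,\E_s\int_s^T\delta(r)^2dr,
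\]
and therefore
\[
|\psi(s,\hat X(s),\hat Y(s))-\varphi^\sigma(s,\hat X(s))|^2\le C\,\E_s\int_s^T\delta(r)^2dr .
\]
If $\hat u$ is generated by $\varphi^\sigma$, the right-hand side vanishes and \eqref{mp} holds. Conversely, if \eqref{mp} holds, the left-hand side equals $\delta(s)^2$ a.e., and Gronwall's lemma gives $\delta=0$ a.e. Then $\hat X$ is the unique solution of the closed-loop equation for $\varphi^\sigma$.

(ii) Put $\nu=(5-2\alpha)/4\in(\frac34,1)$. Each component of $\Gamma^\sigma\cdot Dp$ is a linear combination of terms $h\,\partial_kA$, where $A$ is an entry of $\sigma$ and $h$ is an entry of $\sigma$ times an entry of $Dp$. By \eqref{h1} and \eqref{h4},
\[
\|p^\xi(s)\|_{3/2}\le C+C\int_s^T(r-s)^{-\nu}\|p^\xi(r)\|_{3/2}\,dr,
\]
where $C$ depends on $\sigma$ only through $K$. The same inequality holds for $(p^\xi-p^{\xi'})/|\xi-\xi'|$. So the first two bounds in \eqref{apriori} hold with such a constant.

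Let $(\tilde p,\tilde g)$ correspond to $\tilde\sigma$, and put $y(s)=\sup_\xi\|p^\xi(s)-\tilde p^\xi(s)\|_{3/2}+\|g(s)-\tilde g(s)\|_{3/2}$. As in \eqref{lipT}, $\|\varphi^\sigma(s)-\varphi^{\tilde\sigma}(s)\|_0\le Cy(s)$. Subtract the two systems and change one factor of the twist term at a time. Then \eqref{h1} and \eqref{h4} give
\[
y(s)\le C\int_s^T(r-s)^{-\nu}\big(\|\sigma-\tilde\sigma\|_\alpha+y(r)\big)\,dr,
\]
and Gronwall's lemma completes the proof.
\end{proof}

\section{Dependence of the equilibrium on the square root}\label{s5}

\subsection{Small rotations imitate every twist}

\begin{lemma}\label{lem:rot}
Let $n\ge3$, $\sigma_0\in\Sigma$ and $\varepsilon>0$. For every twist $\Gamma$, the strategy $\varphi^\Gamma$ is a locally uniform limit of strategies $\varphi^\sigma$ with $\sigma\in\Sigma(\sigma_0,\varepsilon)$.
\end{lemma}

\begin{proof}
Identify a twist $\Lambda$ with the matrix-valued form $\sum_k\Lambda_kdx_k$, and let $d$ be the spatial differential. For orthogonal $O$,
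\[
\Gamma^{\sigma_0O}=\Gamma^{\sigma_0}+\sigma_0(dO\,O^\top)\sigma_0^\top .
\]
Let $\mathcal Z$ be the set of twists $\Lambda$ for which the assertion holds with $\Gamma=\Gamma^{\sigma_0}+\sigma_0\Lambda\sigma_0^\top$. Every $\Gamma$ has this form. The set $\mathcal Z$ contains $dO\,O^\top$ whenever $\sigma_0O\in\Sigma(\sigma_0,\varepsilon)$. By Proposition~\ref{prop:sys}(ii), it is closed under weak-$*$ limits of bounded sequences. So it suffices to show that it contains every smooth $\Lambda$ with compact support in $(0,T)\times\R^n$.

Write such a $\Lambda$ as the arithmetic mean of $P$ forms of the type $\gamma(s,x)\,\be_i\wedge\be_j\,dx_k$, with $i\ne j$ and $\gamma\in C_c^\infty$. For an integer $K$, let
\[
w_1(x)=K^{-1/2}\sum_{\nu=1}^K2^{-\nu/2}\cos(2^\nu x),\qquad w_2(x)=2K^{-1/2}\sum_{\nu=1}^K2^{-\nu/2}\sin(2^\nu x).
\]
The periodic function $w_1w_2'$ has mean $1$. Since $\sum_\nu2^{-\nu/2}\min(2,2^\nu|x|)\le C|x|^{1/2}$, we also have $\|w_1\|_{1/2}+\|w_2\|_{1/2}\le CK^{-1/2}$.

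For each of the $P$ forms, choose $l\notin\{i,j\}$ and a function $\zeta\in C_c^\infty(\R^n)$ equal to $1$ near the spatial support of $\gamma$. For $\omega\ge1$ and $\varsigma\in[-1,1]$, put
\begin{gather*}
\phi_1=\gamma\,\omega^{-1/2}w_1(\omega x_k),\qquad\phi_2=\zeta\,\omega^{-1/2}w_2(\omega x_k),\\
O_\varsigma=\exp(\varsigma\phi_1\,\be_i\wedge\be_l)\,\exp(\varsigma\phi_2\,\be_l\wedge\be_j).
\end{gather*}
Because $C^{1/2}$ is a Banach algebra, $\|O_\varsigma-I\|_{1/2}\le CK^{-1/2}$ uniformly in $\omega$ and $\varsigma$. Fix $K$ so large that $\|\log O_\varsigma\|_{1/2}\le\varepsilon/2$. The first factor of $O_\varsigma$ fixes $\be_j$ and sends $\be_l$ to $\cos(\varsigma\phi_1)\be_l+\sin(\varsigma\phi_1)\be_i$. Hence
\[
dO_\varsigma O_\varsigma^\top=\varsigma\,\be_i\wedge\be_l\,d\phi_1+\varsigma\big(\cos(\varsigma\phi_1)\,\be_l\wedge\be_j+\sin(\varsigma\phi_1)\,\be_i\wedge\be_j\big)d\phi_2 .
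\]
The mean of this expression over $\varsigma=\pm1$ is $\sin\phi_1\,\be_i\wedge\be_j\,d\phi_2$. Let $\Lambda^\omega$ be the mean of the $P$ forms obtained in this way.

Divide $[0,T]$ into $2PJ$ equal intervals, and assign to them cyclically the $2P$ pairs consisting of a form and a sign. On each interval put $O=O_{\varsigma(s)}$ for the assigned form. Here $\varsigma$ is smooth with values in $[-1,1]$, vanishes near the endpoints, and equals the assigned sign outside a fraction $1/J$ of the interval. Then $\sigma_0O\in\Sigma(\sigma_0,\varepsilon)$. No time derivative occurs in $dO\,O^\top$, so this form stays bounded as $J\to\infty$ and converges weakly-$*$ to $\Lambda^\omega$. Thus $\Lambda^\omega\in\mathcal Z$.

Finally, $\sin\phi_1\,d\phi_2=\gamma\,(w_1w_2')(\omega x_k)\,dx_k+O(\omega^{-1})$. This is bounded and converges weakly-$*$ to $\gamma\,dx_k$ as $\omega\to\infty$. Therefore $\Lambda\in\mathcal Z$.
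\end{proof}

\subsection{Instantaneous operations}

We now regard the twist as a control and build it backwards in time.

\begin{definition}
A bounded linear operator $\cK$ on $C_b(\R^n;\R^n)$ is \emph{attainable} if the following holds. For every $s_0\in(0,T]$, every twist on $[s_0,T]$ and every $\eta>0$, there are $\delta\in(0,\min(\eta,s_0))$ and an extension of the twist to $[s_0-\delta,T]$ for which the solution of \eqref{R1}--\eqref{R3} satisfies
\[
\sup_\xi\|p^\xi(s_0-\delta)-\cK p^\xi(s_0)\|_0\le\eta .
\]
\end{definition}

Products of attainable operators are attainable, by performing the extensions one after the other. Limits in operator norm are attainable too, since $\sup_\xi\|p^\xi(s_0)\|_0<\infty$.

\begin{lemma}\label{lem:shear}
Let $i,j,k$ be distinct and let $\gamma,\chi\in C_c^\infty(\R^n)$. Define
\begin{equation}\label{shear}
\cK p(x)=\gamma(x)\Big(\int_{\{y:\,y_k=x_k\}}\chi\,\curl_{ij}p\Big)\be_k .
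\end{equation}
Then $I+\cK$ is attainable.
\end{lemma}

\begin{proof}
Integration by parts in $y_i$ and $y_j$ shows that $\cK$ is bounded on $C_b$. Write the integral as one over $y=x+V$ with $V\perp\be_k$. The fields $p^\xi(s_0)$ are bounded in $C^{3/2}$. So the $k$-th component of $\cK p^\xi(s_0)$ is within $\eta/2$, uniformly in $(\xi,x)$, of a Riemann sum
\begin{equation}\label{riem}
\sum_\nu\gamma_\nu(x)\curl_{ij}p^\xi(s_0,x+V_\nu),\qquad\gamma_\nu\in C_c^\infty,\quad V_\nu\perp\be_k .
\end{equation}
Fix this sum. The constants below may depend on it and on the twist on $[s_0,T]$, but not on $\xi$ or on $\delta\le1$.

\emph{The twist.} Let $V:[0,1]\to\be_k^\perp$ be a piecewise linear path which, for each $\nu$ in turn, goes from $0$ to $V_\nu$, rests there during an interval $I_\nu$, and returns to $0$ along the same segment. Put $\tilde\gamma(\tau,x)=\sum_\nu|I_\nu|^{-1}\mathbf 1_{I_\nu}(\tau)\gamma_\nu(x)$. At time $s=s_0-\delta\tau$, let $\Gamma_l=0$ for $l\ne k$, and define $\Gamma_k$ by
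\[
\delta\,(\Gamma\cdot Dp)_k=\sum_{l\ne k}\dot V_l(\tau)\curl_{lk}p+\tilde\gamma(\tau,x-V(\tau))\curl_{ij}p .
\]
Drop the index $\xi$. Let $p'(\tau)$ collect the components $p_l(s_0-\delta\tau)$ with $l\ne k$, and let $v(\tau,x)=p_k(s_0-\delta\tau,x+V(\tau))$. Equation \eqref{R1} becomes
\begin{align*}
\partial_\tau p'&=\tfrac\delta2\tr(aD^2p')+\delta\mathcal R',\\
\partial_\tau v&=\tfrac\delta2\tr\big(a(s,x+V)D^2v\big)+\mathcal D(\tau)p'+\delta\mathcal R,
\end{align*}
where
\[
\mathcal D(\tau)p'(x)=\sum_{l\ne k}\dot V_l(\tau)\,\partial_kp_l(x+V(\tau))+\tilde\gamma(\tau,x)\curl_{ij}p(x+V(\tau)).
\]
The lower order terms satisfy $\|\mathcal R\|_0+\|\mathcal R'\|_0\le C(1+\|p'\|_1+\|v\|_1)$, whatever the strategy $\varphi$ is. The point of the construction is that $\mathcal D(\tau)p'$ does not involve $v$.

\emph{Uniform bounds.} Let $y_1=\|p'\|_{3/2}$ and $y_2=\delta^{1/4}\|v\|_1$ at time $\tau$. Both are bounded for fixed $\delta$, by Lemma~\ref{lem:lin}. We have $\|\mathcal D(\tau)p'\|_{1/2}\le Cy_1$. Duhamel's formula and \eqref{h1}, which also holds in the moving frame, give
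\begin{align*}
y_1(\tau)&\le C+C\int_0^\tau(\tau-r)^{-3/4}\big(\delta^{1/4}(1+y_1)+y_2\big)\,dr,\\
y_2(\tau)&\le C+C\int_0^\tau\big\{(\tau-r)^{-1/4}y_1+\delta^{1/2}(\tau-r)^{-1/2}(1+y_1+y_2)\big\}\,dr .
\end{align*}
By Gronwall's lemma, $y_1+y_2\le C$. In particular $\delta(\|\mathcal R\|_0+\|\mathcal R'\|_0)\le C\delta^{3/4}$.

\emph{The limit.} By \eqref{h2}, $\|p'(\tau)-p'(0)\|_0\le C\delta^{1/2}$. Interpolating with the bound on $y_1$ gives $\|p'(\tau)-p'(0)\|_1\le C\delta^{1/6}$. Duhamel's formula for $v$ and \eqref{h2} now yield
\[
\Big\|v(1)-v(0)-\int_0^1\mathcal D(\tau)p'(0)\,d\tau\Big\|_0\le C\delta^{1/6}.
\]
In this integral the terms with $\dot V$ cancel, because each segment is traversed once in each direction. What remains is \eqref{riem}. Since $V(0)=V(1)=0$, the lemma follows by taking $\delta$ small.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $n\ge3$. If $\ell$ is a curl functional, $\gamma\in C_c(\R^n;\R^n)$ and $\supp\gamma\cap\supp\ell=\emptyset$, then $I+\gamma\otimes\ell$ is attainable.
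\end{lemma}

\begin{proof}
By approximation we may assume that $\gamma$ is smooth. Split $\gamma$ and $\ell$ into components. The product of any two of the resulting rank-one operators is zero, by the support condition. So it suffices to treat $\ell=\int\chi\curl_{ij}$ and $\gamma=\gamma_0\be_l$. We use the identity
\begin{equation}\label{comm}
(I+\cK')(I+\cK)(I-\cK')(I-\cK)=I+\cK'\cK\qquad\text{if }\cK^2=(\cK')^2=\cK\cK'=0 .
\end{equation}

Suppose first that $l=i$; the case $l=j$ is symmetric. Choose $k\notin\{i,j\}$, and let $y''$ denote the coordinates other than $y_i,y_k$. Put $\chi'(y)=\zeta(y_i)\zeta(y_k)\rho(y'')$, where $\rho\in C_c^\infty$ has integral $1$, and $\zeta\in C_c^\infty(\R)$ equals $1$ on all coordinate projections of $\supp\chi\cup\supp\gamma_0$. Choose $\gamma_1\in C_c^\infty$ with $\gamma_1(x)=x_j$ near $\supp\chi'$. Define
\[
\cK p=\gamma_1\Big(\int_{\{y_k=x_k\}}\chi\curl_{ij}p\Big)\be_k,\qquad
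\cK'p=\gamma_0\Big(\int_{\{y_i=x_i\}}\chi'\curl_{kj}p\Big)\be_i .
\]
Both have the form \eqref{shear}, so $I\pm\cK$ and $I\pm\cK'$ are attainable. Neither operator reads the component that it writes, so both have square zero. Also $\cK\cK'=0$, because $\gamma_0$ vanishes near $\supp\chi$. On $\supp\chi'$, the function $\curl_{kj}(\cK p)$ equals the integral in the definition of $\cK p$. By Fubini's theorem, $\cK'\cK p=\ell(p)\gamma_0\be_i$. Now apply \eqref{comm}.

If $l\notin\{i,j\}$, take a closed ball disjoint from $\supp\chi\cup\supp\gamma_0$. Choose smooth $\gamma_2,\chi'$ supported in it such that $\ell'=\int\chi'\curl_{li}$ satisfies $\ell'(\gamma_2\be_i)=1$. The first case applies, with either sign, to $\cK=\gamma_2\be_i\otimes\ell$ and to $\cK'=\gamma_0\be_l\otimes\ell'$. The conditions in \eqref{comm} hold by disjointness of supports, and $\cK'\cK=\gamma\otimes\ell$.
\end{proof}

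\subsection{Steering all the players}

Let $(\bar p,\bar g,\bar\varphi)$ be the solution of the reduced system with $\Gamma=0$, and let $\bar\xi(s,z)$ be given by \eqref{R3}. These objects do not involve a square root.

Fix $0<t_0\le s_0\le T$, a curl functional $\ell$, a number $\kappa>0$ and a target $\pi\in C_b^\infty([0,T]\times\R^n;\R^n)$. Put
\[
\lambda(\xi)=\ell(\bar p^\xi(s_0)),\qquad\iota(x)=x/\max(x^2,\kappa^2).
\]
Both functions are bounded and Lipschitz, and $x\,\iota(x)=1$ for $|x|\ge\kappa$.

Given a twist with solution $(p,g,\varphi)$, let $q^\xi$ solve the linear equation \eqref{R1} with the \emph{same strategy $\varphi$ but zero twist}. Define
\begin{equation}\label{Pi}
\Pi(s,z)=\iota\big(\lambda(\xi(s,z))\big)\big(\pi(s,z)-q^{\xi(s,z)}(s,z)\big).
\end{equation}
The bounds of Lemma~\ref{lem:lin}(i) for $q$ and $g$ do not depend on the twist. Hence there is $C_1$, independent of the twist, such that
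\begin{equation}\label{Pib}
\|\Pi\|_{1/2}\le C_1,\qquad\|\Pi(s)-\Pi(r)\|_0\le C_1|s-r|^{1/2}.
\end{equation}

\begin{proposition}\label{prop:steer}
Let $n\ge3$. For every $\epsilon>0$ there are a twist that vanishes on $[s_0,T]$ and a Borel set $\mathcal N\subset[0,T]$ of measure at most $\epsilon$ such that
\begin{equation}\label{steer}
\sup_\xi\big\|p^\xi(s)-q^\xi(s)-\mathbf 1_{\{s<t_0\}}\lambda(\xi)\Pi(s)\big\|_*\le\epsilon\qquad\text{for }s\notin\mathcal N .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\gamma_*\in C_c^\infty(\R^n;\R^n)$ and a curl functional $\ell_*$ with $\ell_*(\gamma_*)=1$. Let $\gamma_*^y$ and $\ell_*^y$ be their translates by $y$. Take a partition $s_0>s_1>\dots>s_K=0$ that contains $t_0$. By \eqref{free}, if its mesh $\Delta\le1$ is small enough, then for every $y$ and every strategy
\begin{equation}\label{read}
\ell_*^y(\cE_{s,r}\gamma_*^y)\ge\tfrac12\qquad\text{whenever }0\le r-s\le\Delta .
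\end{equation}
Let $\eta\in(0,1)$ and $R=\log(1/\eta)$. Let $\zeta$ be a continuous function with values in $[0,1]$, equal to $1$ on $B_R$ and supported in $B_{R+1}$. Below, the constants $C$ and $C_2\ge1$ do not depend on $j$, $\Delta$, $\eta$ or the twist. Put $\eta_j=C_2^j\eta$.

We construct inductively the twist on $[s_j,T]$, a continuous field $\Theta_j$ with $\|\Theta_j\|_0\le C_0C_1$, and a curl functional $\ell_j$. For $j\ge1$ the support of $\ell_j$ will be disjoint from $B_{R+1}$. With $\lambda_j(\xi):=\ell_j(p^\xi(s_j))$, we require that for all $\xi$
\begin{equation}\label{ind}
\|p^\xi(s_j)-q^\xi(s_j)-\lambda(\xi)\Theta_j\|_*\le\eta_j,\qquad|\lambda_j(\xi)-\lambda(\xi)|\le\eta_j .
\end{equation}
For $j=0$ take the zero twist, $\Theta_0=0$ and $\ell_0=\ell$.

\emph{Correction and storage.} Assume \eqref{ind} for some $j<K$. Let $\Pi_j=\Pi(s_j)$ if $j\ge1$ and $s_j\le t_0$, and let $\Pi_j=0$ otherwise. This field is determined by the twist already constructed. Put
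\[
A_j=1+\sup_\xi\|p^\xi(s_j)-q^\xi(s_j)+\lambda_j(\xi)\zeta(\Pi_j-\Theta_j)\|_0,\qquad M=A_j/\eta .
\]
Next choose $y$ so far from the origin that the supports of $\gamma_*^y$ and $\ell_*^y$ avoid $B_{R+1}\cup\supp\ell_j$, and that $M\sup_\xi|\lambda_j|\,\|\gamma_*^y\|_*\le\eta$. The field
\[
\gamma_j=\zeta(\Pi_j-\Theta_j)+M\gamma_*^y
\]
has support disjoint from $\supp\ell_j$. For $j=0$ this holds because $\Pi_0=\Theta_0=0$.

By Lemma~\ref{lem:rank} we can extend the twist to $[s_j',T]$, with $s_{j+1}<s_j'<s_j$ and $s_j-s_j'\le\eta^2$, so that
\[
\|p^\xi(s_j')-p^\xi(s_j)-\lambda_j(\xi)\gamma_j\|_0\le\eta .
\]
By \eqref{apriori}, $\|q^\xi(s_j')-q^\xi(s_j)\|_0\le C\eta$. Hence $h^\xi:=p^\xi(s_j')-q^\xi(s_j')$ satisfies
\begin{equation}\label{store}
\|h^\xi-M\lambda_j(\xi)\gamma_*^y\|_0\le CA_j .
\end{equation}
Moreover, up to an error of supremum norm at most $C\eta$,
\begin{align*}
h^\xi-\lambda\Pi_j={}&\big[p^\xi(s_j)-q^\xi(s_j)-\lambda\Theta_j\big]+\lambda(1-\zeta)(\Theta_j-\Pi_j)\\
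&+(\lambda_j-\lambda)\zeta(\Pi_j-\Theta_j)+M\lambda_j\gamma_*^y .
\end{align*}
By \eqref{ind} and the choices of $R$ and $y$, it follows that $\|h^\xi-\lambda(\xi)\Pi_j\|_*\le C\eta_j$.

\emph{Free evolution.} Let the twist vanish on $[s_{j+1},s_j')$. On this interval $p^\xi(s)-q^\xi(s)=\cE_{s,s_j'}h^\xi$. Here $\cE$ is built from the strategy that solves the nonlinear system, and it is the same for all $\xi$. By \eqref{free},
\begin{equation}\label{between}
\|p^\xi(s)-q^\xi(s)-\lambda(\xi)\cE_{s,s_j'}\Pi_j\|_*\le C\eta_j,\qquad s_{j+1}\le s\le s_j' .
\end{equation}
Define
\[
\Theta_{j+1}=\cE_{s_{j+1},s_j'}\Pi_j,\qquad\ell_{j+1}=\frac{\ell_*^y}{M\,\ell_*^y(\cE_{s_{j+1},s_j'}\gamma_*^y)} .
\]
From \eqref{read}, \eqref{store} and the boundedness of $q$, we obtain $|\lambda_{j+1}-\lambda_j|\le CA_j/M=C\eta$. So \eqref{ind} holds for $j+1$ if $C_2$ is large enough. This completes the induction.

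Let $\mathcal N=[s_1,s_0]\cup\bigcup_j[s_j',s_j]$. Its measure is at most $\Delta+K\eta^2$. On $[s_0,T]$ we have $p=q$. For $j\ge1$ and $s\in[s_{j+1},s_j')$, \eqref{free} and \eqref{Pib} give
\[
\|\cE_{s,s_j'}\Pi_j-\mathbf 1_{\{s<t_0\}}\Pi(s)\|_0\le C\Delta^{1/4}.
\]
By \eqref{between}, the left-hand side of \eqref{steer} is at most $C\Delta^{1/4}+C\,C_2^K\eta$. Choose first $\Delta$ and then $\eta$ small.
\end{proof}

\subsection{The dichotomy}

\begin{definition}
The problem is \emph{irrotational} if $\curl\bar p^{\,\xi}(s,\cdot)\equiv0$ whenever $\xi=\bar\xi(t,y)$ with $y\in\R^n$ and $0\le t\le s\le T$.

It is \emph{indeterminate on} a Borel set $Q\subset[0,T]\times\R^n$ if the following holds. For every strategy $\varphi_*$, every $\sigma_0\in\Sigma$ and every $\varepsilon>0$, there are $\sigma_j\in\Sigma(\sigma_0,\varepsilon)$ such that
\[
\lim_{j\to\infty}\int_{Q\cap\{|z|\le R\}}|\varphi^{\sigma_j}-\varphi_*|\,dz\,ds=0\qquad\text{for every }R>0 .
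\]
\end{definition}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let (H1)--(H3) hold.
\begin{enumerate}
\item[(i)] If the problem is irrotational, then $\varphi^\sigma=\bar\varphi$ for every $\sigma\in\Sigma$.
\item[(ii)] If $n\ge3$ and the problem is not irrotational, then it is indeterminate on a nonempty open set.
\item[(iii)] Let $n\ge3$. Suppose that there is a curl functional $\ell$ such that, for almost every $t\in(0,T)$,
\begin{equation}\label{seed}
\min_{b\in\mathcal B}\big|\ell(\bar p^{(t,b)}(s))\big|>0\qquad\text{for all $s<T$ sufficiently close to $T$.}
\end{equation}
Then the problem is indeterminate on $[0,T]\times\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Solve \eqref{R1}--\eqref{R2} with the strategy $\bar\varphi$ and the twist $\Gamma^\sigma$. Then $g=\bar g$. For $\xi=\bar\xi(t,y)$ we have $\Gamma^\sigma\cdot D\bar p^\xi=0$ on $[t,T]$, so $p^\xi=\bar p^\xi$ there by uniqueness. Thus \eqref{R3} holds at every $(t,y)$, and $\varphi^\sigma=\bar\varphi$.

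Before proving (ii) and (iii) we make two reductions. First, by Lemma~\ref{lem:rot}, it is enough to approximate $\varphi_*$ by strategies $\varphi^\Gamma$ with arbitrary twists. Second, we may assume that $\varphi_*(s,z)=\psi(s,z,\pi(s,z))$ with $\pi\in C_b^\infty$. To see this, let $(y_i)$ be dense in $\R^n$ and let $\eta>0$. By (H3), for each $(s,z)$ there is a first $y_i$ with $|\psi(s,z,y_i)-\varphi_*(s,z)|<\eta$. This defines a Borel field, which is an almost everywhere limit of fields in $C_b^\infty$. Dominated convergence gives the reduction.

For the twist of Proposition~\ref{prop:steer}, evaluate \eqref{steer} at the point $z$ with $\xi=\xi(s,z)$. By \eqref{Pi} and (H3),
\begin{equation}\label{close}
|\varphi^\Gamma(s,z)-\varphi_*(s,z)|\le C\epsilon\,e^{|z|}\qquad\text{if }s<t_0,\ s\notin\mathcal N\text{ and }|\lambda(\xi(s,z))|\ge\kappa .
\end{equation}

(iii) Take $t_0=s_0$ and let $\eta>0$. By \eqref{seed} and Fatou's lemma, we can choose $s_0$ close to $T$, and then $\kappa$ small, so that the set $\{t<s_0:\min_b|\lambda(t,b)|\ge\kappa\}$ has measure at least $T-\eta$. The first coordinate of $\xi(s,z)$ is $s$. So the bound in \eqref{close} holds for all $z$, outside a set of times of measure at most $\eta+\epsilon$. Since $U$ is bounded and $\eta,\epsilon$ are arbitrary, (iii) follows.

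(ii) By assumption there are $t_0\le s_0$, $y_0$ and $\ell$ such that $2\kappa:=|\lambda(\bar\xi(t_0,y_0))|>0$. By continuity we may assume $t_0>0$. We show that the twist of Proposition~\ref{prop:steer}, with $\epsilon\le1$, hardly changes $\xi(t_0,y_0)$. Put
\[
D(s)=\sup_\xi\|q^\xi(s)-\bar p^\xi(s)\|_*+\|g(s)-\bar g(s)\|_* .
\]
For $s\in[t_0,T]\setminus\mathcal N$, the argument for \eqref{lipT} together with \eqref{steer} gives $\|\varphi^\Gamma(s)-\bar\varphi(s)\|_*\le C(\epsilon+D(s))$. On $\mathcal N$ this norm is at most the diameter of $U$. Applying \eqref{diff} with zero twist, we get
\[
D(s)\le C\epsilon^{1/2}+C\int_s^T(r-s)^{-1/2}D(r)\,dr,\qquad t_0\le s\le T .
\]
Hence $D(t_0)\le C\epsilon^{1/2}$, and $|\lambda(\xi(t_0,y_0))|\ge3\kappa/2$ for small $\epsilon$.

The function $g$ has a modulus of continuity that does not depend on the twist. So there is $\rho\in(0,t_0)$, independent of $\pi$ and $\epsilon$, such that $|\lambda(\xi(s,z))|\ge\kappa$ on
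\[
Q=(t_0-\rho,t_0)\times\{|z-y_0|<\rho\}
\]
for all small $\epsilon$. Letting $\epsilon\to0$ in \eqref{close} proves indeterminacy on $Q$.
\end{proof}

Fix $x_0$. For $\varphi\in\mathcal S$, let $\mathbf J_0(\varphi)$ be the cost at $(0,x_0)$ of the control generated by $\varphi$. It does not depend on the square root.

\begin{corollary}\label{cor:cost}
Suppose that the problem is indeterminate on $[0,T]\times\R^n$. Let $\sigma_0\in\Sigma$ and $\varepsilon>0$. Then every number strictly between $\inf_{\mathcal S}\mathbf J_0$ and $\sup_{\mathcal S}\mathbf J_0$ equals $\mathbf J_0(\varphi^\sigma)$ for some $\sigma\in\Sigma(\sigma_0,\varepsilon)$.
\end{corollary}

\begin{proof}
By It\^o's formula, $\mathbf J_0(\varphi)=v(0,x_0)+G(0,x_0,g(0,x_0))$, where $g$ solves \eqref{R2} and
\[
\partial_sv+\mathcal A^\varphi v+f(0,s,z,\varphi)=0,\qquad v(T)=F(0,\cdot).
\]
The function $v$ obeys the same bounds as $g$, uniformly in $\varphi$. The compactness argument of Proposition~\ref{prop:sys}(ii) then shows that $\mathbf J_0$ is continuous on $\mathcal S$ for $L^1_{\rm loc}$ convergence. Hence the set $\{\mathbf J_0(\varphi^\sigma):\sigma\in\Sigma(\sigma_0,\varepsilon)\}$ has the same infimum and supremum as $\mathbf J_0(\mathcal S)$. It is an interval, because $r\mapsto\mathbf J_0(\varphi^{\sigma_0\exp(rA)})$ is continuous on $[0,1]$ by Theorem~\ref{thm:wp}(ii).
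\end{proof}

\begin{remark}
In case (ii) of Theorem~\ref{thm:main}, if $U$ has more than one point, the map $\sigma\mapsto\varphi^\sigma$ from $(\Sigma,\|\cdot\|_{1/2})$ to $L^1_{\rm loc}$ is discontinuous at every point. So Theorem~\ref{thm:wp}(ii) fails at $\alpha=1/2$.
\end{remark}

\begin{remark}
The rotated models are also close path by path. If $\sigma\in\Sigma(\sigma_0,\varepsilon)$, the usual SDE estimate gives $\E\sup_s|X^\sigma-X^{\sigma_0}|^2\le C\varepsilon^2$ for every admissible control, with $C$ depending only on $\sigma_0$ and the data. The equilibrium is nevertheless sensitive to the rotation, because it is defined by infinitesimal deviations, which are carried by the derivative of the stochastic flow.
\end{remark}

\begin{remark}
Every problem with $n=1$ is irrotational. So is a time-consistent problem, where $G=0$ and $f,F$ depend on $t$ only through a common positive factor. In that case, differentiating the HJB equation with the envelope theorem shows that $\bar p^\xi$ is a multiple of the gradient of the value function. Thus the phenomenon needs both time-inconsistency and a multidimensional state.
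\end{remark}

\section{A mean-variance problem and a discounting problem}\label{s6}

We verify \eqref{seed} for the two standard sources of time-inconsistency. In both examples $n\ge3$ and $U=B_{R_0}\subset\R^n$. The minimizer $\psi(s,z,y)$ is the projection of $-y$ onto $U$, so (H3) holds.

\subsection{Mean-variance criterion}

Let $\mu=\mu_0(s,x)+u$, with any $\mu_0,a,c$ satisfying (H1). For a scalar payoff $\Psi\in C_b^\infty(\R^n)$ and a risk aversion $\gamma>0$, consider
\[
\mathbf J(t,y;u)=\E_t\int_t^T\tfrac12|u(s)|^2ds+\tfrac\gamma2\operatorname{Var}_t[\Psi(X(T))]-\E_t[\Psi(X(T))].
\]
This is \eqref{cost} with $F=\frac\gamma2\Psi^2-\Psi$, and with $G=-\frac\gamma2\bar x^2$ on an interval containing the range of $\Psi$.

\begin{theorem}\label{thm:mv}
Let $n\ge3$ and $R_0\ge\|\nabla\Psi\|_0$. Suppose that $\nabla\Psi$ and $D^2\Psi\,\nabla\Psi$ are linearly independent at some point. Then, for every $\gamma>0$ and $T>0$, the problem is indeterminate on $[0,T]\times\R^n$.
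\end{theorem}

\begin{proof}
We have $\nabla F^\xi=(\gamma\Psi-1+b)\nabla\Psi$ and $\bar\xi(T,z)=(T,-\gamma\Psi(z))$. Hence $\bar\varphi(T,\cdot)=\nabla\Psi$. At $s=T$, equation \eqref{R1} gives
\begin{align*}
-\partial_s\bar p^\xi&=\nabla(\mathcal A^0F^\xi)+D^2F^\xi\,\nabla\Psi\\
&=\nabla\Big(\mathcal A^0F^\xi+\tfrac12(\gamma\Psi-1+b)|\nabla\Psi|^2\Big)+\tfrac\gamma2|\nabla\Psi|^2\nabla\Psi .
\end{align*}
The curl of $|\nabla\Psi|^2\nabla\Psi$ is $2\,\nabla\Psi\wedge(D^2\Psi\,\nabla\Psi)$, which is not identically zero. Choose $\ell$ with $\ell(|\nabla\Psi|^2\nabla\Psi)=1$. Then $\ell(\bar p^\xi(T-\tau))=\frac12\gamma\tau+o(\tau)$. The error is uniform in $\xi$, because $\bar p^\xi$ is independent of $t$ and affine in $b$. So \eqref{seed} holds.
\end{proof}

The hypothesis is satisfied, for instance, by $\Psi(x)=\sin x_1+\sin x_2$.

\subsection{General discounting}

Let $\mu=u$, $a=I$ and $c=0$, so that the state is a Brownian motion with drift $u$. Let $h$ be smooth and positive on $[0,T]$ with $h(0)=1$, extended smoothly to $[-T,T]$. Its discount rate is $\varrho=-h'/h$. For $L,\Phi\in C_b^\infty(\R^n)$, consider
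\[
\mathbf J(t,y;u)=\E_t\Big[\int_t^Th(s-t)\big(L(X(s))+\tfrac12|u(s)|^2\big)ds+h(T-t)\Phi(X(T))\Big].
\]
Here $G=0$, so we take $\mathcal B=\{0\}$ and write $\xi=t$.

\begin{theorem}\label{thm:disc}
Let $n\ge3$ and $R_0>\|\nabla\Phi\|_0$. Suppose that $\varrho(\tau)\ne\varrho(0)$ for almost every $\tau\in(0,T)$, and that $D^2L$ and $D^2\Phi$ fail to commute at some point. Then the problem is indeterminate on $[0,T]\times\R^n$.
\end{theorem}

\begin{proof}
Put $w^t(\tau)=\bar p^t(T-\tau)/h(T-t)$. For small $\tau$ the constraint is inactive, by \eqref{apriori}, so $\bar\varphi(T-\tau)=-h(\tau)w^{T-\tau}(\tau)$. Equation \eqref{R1} reads
\[
\partial_\tau w^t=\tfrac12\Delta w^t+Dw^t\,\bar\varphi+\frac{h(T-t-\tau)}{h(T-t)}\nabla L,\qquad w^t(0)=\nabla\Phi .
\]
The heat semigroup commutes with derivatives. Repeated use of \eqref{h1} therefore bounds $w^t(\tau)$ in every $C^k$, uniformly in $t$ and small $\tau$. All error terms below are uniform in $t$ and $t'$.

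The coefficient of $\nabla L$ is $1+\tau\varrho(T-t)+O(\tau^2)$. So $w^t-w^{t'}$ solves a linear equation with zero initial value and a source of order $\tau$, and it is $O(\tau^2)$ in $C^3$. Integrating that equation in time gives
\begin{equation}\label{wdiff}
w^t-w^{t'}=\tfrac{\tau^2}2\big(\varrho(T-t)-\varrho(T-t')\big)\nabla L+O(\tau^3)\qquad\text{in }C^1 .
\end{equation}
Let $M=Dw^t(\tau)$, $M'=Dw^{T-\tau}(\tau)$ and $\Omega^t=\curl w^t$. Then $\Omega^t(0)=0$ and
\[
\partial_\tau\Omega^t=\tfrac12\Delta\Omega^t+(\bar\varphi\cdot\nabla)\Omega^t-h(\tau)\big(MM'-(MM')^\top\big).
\]
With $[\cdot,\cdot]$ denoting the matrix commutator,
\[
MM'-(MM')^\top=[M-M',M']+O\Big(\sup_{t'}\|\Omega^{t'}(\tau)\|_0\Big).
\]
Since $M'=D^2\Phi+O(\tau)$, formula \eqref{wdiff} with $t'=T-\tau$ yields
\[
[M-M',M']=\tfrac{\tau^2}2\big(\varrho(T-t)-\varrho(0)\big)[D^2L,D^2\Phi]+O(\tau^3).
\]
The maximum principle and Gronwall's lemma give $\sup_t\|\Omega^t(\tau)\|_0=O(\tau^3)$. A second application of the maximum principle gives
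\[
\Omega^t(\tau)=-\tfrac{\tau^3}6\big(\varrho(T-t)-\varrho(0)\big)[D^2L,D^2\Phi]+O(\tau^4).
\]
Choose $i<j$ and $\chi\in C_c^\infty$ with $\int\chi\,[D^2L,D^2\Phi]_{ij}\,dx\ne0$. Then $\ell=\int\chi\curl_{ij}$ satisfies \eqref{seed} whenever $\varrho(T-t)\ne\varrho(0)$.
\end{proof}

\begin{remark}
The condition on $\varrho$ holds for every real analytic discount function that is not exponential. This includes the hyperbolic discount $h(\tau)=(1+k\tau)^{-1}$ for every $k>0$, however small.
\end{remark}

\section{Conclusion and future work}

Under (H1)--(H3), each way of writing the noise has a unique open-loop equilibrium. In dimension at least three, unless the problem is irrotational, this uniqueness says nothing about behaviour on some open set of times and states. In the examples of Section~\ref{s6} it says nothing anywhere. A prediction based on an open-loop equilibrium therefore requires information that the law of the controlled process does not contain, namely how the same noise would have moved a neighbouring state. The tensor $\Gamma^\sigma$ carries this information. The following questions remain open.

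\begin{description}
\item[(i)] For $n=2$ we do not know whether the dichotomy holds. Lemmas~\ref{lem:rot} and~\ref{lem:shear} both use a third direction.
\item[(ii)] Our approximation of strategies is in $L^1_{\rm loc}$, and the derivatives of the rotations are very large. It would be useful to know whether it can be made locally uniform, and how far the equilibrium can move under a given bound on the derivatives.
\item[(iii)] We have not treated controlled volatility or controlled jumps, where the representation of the noise may also depend on the action.
\item[(iv)] Open-loop Nash equilibria of stochastic differential games are governed by adjoint systems of the same type, and one may ask for a similar theorem there.
\end{description}

\end{document}
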